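# Sharp Recurrence Radii for Averaging in Stochastic Hybrid Dynamical Systems: Worst-Case and Typical Frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the size of the recurrent set obtained by averaging in globally Lipschitz stochastic hybrid systems whose average has a quadratic Lyapunov-Foster function. The oscillations need not be periodic, and recurrence is uniform over bounded sets of initial states, fast phase included. At large frequencies $1/\varepsilon$, a ball of radius $O(\varepsilon)$ is always recurrent. A smooth scalar example shows that this order is optimal and that the origin can be unstable at every large frequency. However, if a timer with possibly random deadlines triggers the jumps and there are finitely many modes, the worst case is rare. The large frequencies at which the ball of radius $\rho$ is not recurrent then have measure $O(\log(1/\rho))$, so the radius is exponentially small at most frequencies. This bound and its metric-entropy extension are attained. Finally, arbitrarily small worst-case timing jitter can restore the order $\varepsilon$ at every large frequency, whereas i.i.d. jitter with a fixed law cannot.

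## I. INTRODUCTION

Averaging is a standard way to certify the stability of systems driven by fast oscillations. For ordinary differential equations (ODEs), an exponentially stable average yields exponential stability under suitable regularity conditions [1], and there are extensions that retain slow time variations or additional slow states [2], [3]. For deterministic hybrid systems, the usual conclusion is practical stability [4], [5]. For stochastic hybrid dynamical systems (SHDS) [6], sufficient conditions for stability and recurrence have been given via averaging [7] and singular perturbations [8].

Our starting point is Poveda's result [7, Thm. 1]. It concerns SHDS with a main state $x$, an auxiliary state $r$, and a phase moving at frequency $\nu=1/\varepsilon$. It has two conclusions:

(a) The set $\{|x|<\varphi(\varepsilon)\}$ is uniformly globally recurrent, for an unspecified class $\mathcal K$ function $\varphi$.

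(b) If the continuous motion of $r$ does not affect the flow map of $x$, then $x=0$ is exponentially stable in the mean.

It is natural to ask whether the residual set in (a) is really present, and how large it is. We answer both questions under the assumptions of [7].

1. The optimal order of $\varphi$ is $\varepsilon$, and (b) is false without its extra hypothesis (Theorems 1 and 3).
2. For timer-driven systems with finitely many modes, the radius is at most $e^{-\alpha\nu}$ outside a set of frequencies of upper density $O(\alpha)$. It can be at least $e^{-7\nu}$ at every $\nu\ge4$. More generally, the measure of the bad frequencies is bounded by a sum of covering numbers of the mode set, and the bound is attained (Theorems 2 and 3). This is the main result.
3. For a single flow map, random timing jitter can give an exponentially small radius at most frequencies, while worst-case jitter of the same size gives order $\varepsilon$ at all large frequencies (Theorem 4).

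Exponentially small remainders are classical in averaging for analytic systems [9], but our upper bounds use only first derivatives. Measure estimates are also classical for passage through resonances, where the exceptional sets consist of initial conditions (see [10] and its references). Our exceptional sets consist of frequencies, and each remaining frequency works for every initial condition. To our knowledge, neither the lower bounds nor the measure bound have appeared before.

We borrow several ideas. Testing a Lyapunov function and integrals of the vector field over short windows follows [1], [2], [11]. Lemma 3 is a dual form of the $L^2$ velocity averaging lemma [12]. The passage from recurrence to uniform recurrence is in the spirit of [13]. The examples use phase locking, as in capture into resonance. All the proofs are included, and none relies on [7, Thm. 1].

Section II fixes the terminology and Section III states the upper bounds, which are proved in Section IV. Section V contains the lower bounds, and Section VI concludes.

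## II. PRELIMINARIES

We write $|\cdot|$ for the Euclidean norm and $\mathrm{Leb}$ for outer Lebesgue measure. For a compact subset $Q$ of a Euclidean space, $\mathcal N(Q,s)$ is the least number of closed balls of radius $s$ that cover $Q$. For $\rho\in(0,1)$, let
$$H_Q(\rho):=\sum_{i\in\mathbb Z,\ 0\le i\le\log(1/\rho)}\mathcal N(Q,e^{-i}).$$
As $\rho\to0$, this has order $\log(1/\rho)$ for a finite set and order $1/\rho$ for an interval.

For a bounded measurable function $u$, let $\langle u(s)\rangle_t:=\frac1{\log t}\int_1^tu(s)\frac{ds}s$. Integration by parts gives
$$\liminf_{t\to\infty}\frac1t\int_0^tu\le\liminf_{t\to\infty}\langle u\rangle_t\le\limsup_{t\to\infty}\langle u\rangle_t\le\limsup_{t\to\infty}\frac1t\int_0^tu.\tag{1}$$

### A. Solutions and Recurrence

We use the random solutions of [6], indexed by the flow time $t$ and the number of jumps $j$. The $j$th jump uses the input $\mathbf v_j$. The inputs are i.i.d. with law $\mu$ and values in a set $\mathcal V$. Solutions need not be unique, but they are causal: the path up to the end of the flow interval with index $j$ is measurable with respect to $\mathcal F_j:=\sigma(\mathbf v_1,\dots,\mathbf v_j)$.

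Following [7, Def. 3], an open set $\mathcal O$ is *uniformly globally recurrent* (UGR) if flows have no finite escape times and the following holds. For each bounded set of initial states and each $\beta>0$, there is $t^*$ such that every maximal solution from that set, with probability at least $1-\beta$, either stops or visits $\mathcal O$ by hybrid time $t+j=t^*$.

## III. MODEL AND MAIN RESULTS

We consider the model of [7], with $x\in\mathbb R^n$, $\tau\ge0$ and $\nu=1/\varepsilon$:
$$\begin{aligned}&r\in C:&&\dot x=f(x,r,\tau,\varepsilon),&&\dot r=w(r),&&\dot\tau=\nu,\\&r\in D:&&x^+=g(x,r,v^+),&&r^+=h(r,v^+),&&\tau^+=\tau.\end{aligned}\tag{2}$$
All the bounds below hold uniformly in $x\in\mathbb R^n$, $r\in C\cup D$, $\tau\ge0$, $v\in\mathcal V$ and $\varepsilon\in[0,\varepsilon^*)$.

**Assumption 1.** The sets $C,D$ are compact, $f$ is $\mathcal C^1$, the maps $w,g,h$ are continuous, and $h(D\times\mathcal V)\subset C\cup D$. The maps $f,g$ vanish at $x=0$ and are $L$-Lipschitz in $x$. The map $f$ is $L|x|$-Lipschitz in $\varepsilon$.

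**Assumption 2.** There are a $\mathcal C^1$ map $f_{\rm ave}(x,r)$, $L$-Lipschitz in $x$, and a continuous nonincreasing function $\gamma:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ tending to zero, such that $d(x,r,\tau):=f(x,r,\tau,0)-f_{\rm ave}(x,r)$ satisfies, for all $S>0$,
$$\Big|\frac1S\int_\tau^{\tau+S}d(x,r,s)\,ds\Big|\le\gamma(S)|x|,\qquad\Big|\frac1S\int_\tau^{\tau+S}\frac{\partial d(x,r,s)}{\partial(x,r)}\,ds\Big|\le\gamma(S).$$

Letting $S\to0$ and enlarging $L$, we may assume that $L\ge1$, $|d|\le L|x|$ and $|\partial_{(x,r)}d|\le L$.

**Assumption 3.** There are a smooth function $V(x,r)$ and constants $c_i>0$, with $c_5<1$, such that $c_1|x|^2\le V\le c_2|x|^2$, $|\nabla V|\le c_3|x|$, and
$$\langle\nabla V,(f_{\rm ave},w)\rangle\le-c_4V\ \ \text{if }r\in C,\qquad\int V(g,h)\,\mu(dv)\le c_5V\ \ \text{if }r\in D.$$

**Remark 1.** These are the assumptions of [7], except that $c_5<1$ replaces $c_2c_5/c_1<1/2$. The value $c_5=1$ cannot be allowed, since it admits solutions that jump forever without moving. The examples in Section V satisfy the stronger condition of [7]. □

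**Definition 1.** Let $\mathcal O_\rho:=\{(x,r,\tau):|x|<\rho\}$. The *recurrence radius* of (2) is
$$\varrho(\nu):=\inf\{\rho>0:\mathcal O_\rho\text{ is UGR at frequency }\nu\}.$$

The first bound is linear in $\varepsilon$, however slowly $\gamma$ decays.

**Theorem 1.** Under Assumptions 1–3, there are $\nu_0,K>0$ such that $\mathcal O_{K/\nu}$ is UGR for every $\nu\ge\nu_0$.

Thus the set of bad frequencies
$$\mathcal B(\rho):=\{\nu\ge\nu_0:\mathcal O_\rho\text{ is not UGR at frequency }\nu\}$$
lies in $[\nu_0,K/\rho]$. We next bound its measure for timer-driven systems.

**Definition 2.** System (2) is *clocked* if $r=(\theta,T,q)$ consists of a timer, a deadline and a mode in a compact set $Q$, and:

1. $C=\{0\le\theta\le T\le1,\ q\in Q\}$, $D=\{r\in C:\theta=T\}$, and $w=(1,0,0)$;
2. $d$ does not depend on $T$, and it is $L$-Lipschitz in $q$ when $|x|\le1$;
3. $h$ depends only on $(q,v)$, and if $Q$ is infinite, then $\theta^+$ and $T^+$ depend only on $v$.

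**Remark 2.** This class covers periodic jumps, as in the examples of [7]. It also covers renewal jumps and finite-mode semi-Markov switching with bounded holding times. The bound $T\le1$ is a choice of time unit, and no minimum dwell time is required. For finite $Q$, the Lipschitz condition in $q$ holds after enlarging $L$. □

**Theorem 2.** Suppose that Assumptions 1–3 hold and that (2) is clocked. Then there is $K_1>0$ such that
$$\mathrm{Leb}\,\mathcal B(\rho)\le K_1H_Q(\rho)\qquad\text{for all }\rho\in(0,1).\tag{3}$$
If $Q$ is finite, there is $K_2>0$ such that, for every $\alpha>0$,
$$\limsup_{\Lambda\to\infty}\frac1\Lambda\mathrm{Leb}\{\nu\in[\nu_0,\Lambda]:\varrho(\nu)>e^{-\alpha\nu}\}\le K_2\alpha.\tag{4}$$

## IV. ANALYSIS

Set $M:=2Lc_3/c_1$. Choose, in this order, $\eta\in(0,1]$, $\ell\in(0,\eta]$ and $S\ge1$ such that
$$\frac{c_3}{c_1}e^{c_4+L}(1+L+L^2e^L)\eta\le\frac{c_4}2,\qquad e^{2M\ell}c_5\le\sqrt{c_5},\qquad\gamma(S)\le\frac\eta4.$$
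Let $K:=4LS(1+\max_C|w|)/\eta$ and $\nu_0:=\max\{2/\varepsilon^*,S/\ell,K\}$. Throughout this section $\nu\ge\nu_0$, so $\varepsilon\le\eta$. Flows have no finite escape times, and along them
$$\dot V\le-c_4V+2Lc_3|x|^2\le(M-c_4)V.\tag{5}$$

### A. Quiet and Resonant Windows

A *window* is a piece of flow of duration $\ell$. Parameterize it by $[0,\ell]$ and let $x_0:=x(0)$. The window is *quiet* if
$$\Big|\int_0^\ell d(x_0,r(t),\tau(t))\,dt\Big|\le\eta\ell|x_0|,$$
and *resonant* otherwise.

**Lemma 1.** On a quiet window, $V(\ell)\le e^{-c_4\ell/2}V(0)$. Every window with $|x_0|\ge K/\nu$ is quiet.

*Proof.* Let $\hat x$ solve $\dot{\hat x}=f_{\rm ave}(\hat x,r(t))$ with $\hat x(0)=x_0$. Both $x(t)$ and $\hat x(t)$ have norm at most $e^L|x_0|$ and lie within $Le^Lt|x_0|$ of $x_0$. On a quiet window, subtracting the integral equations gives
$$|x(\ell)-\hat x(\ell)|\le\ell|x_0|(\eta+L\varepsilon+L^2e^L\ell).$$
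Also $V(\hat x(\ell),r(\ell))\le e^{-c_4\ell}V(0)$. The gradient bound and the choice of $\eta$ now give $V(\ell)\le e^{-c_4\ell}(1+c_4\ell/2)V(0)$, which proves the first claim.

For the second claim, use $\nu\ell\ge S$ to split the window into pieces with durations in $[S/\nu,2S/\nu]$. Freezing $r$ on each piece changes the integrand by at most $2LS\max_C|w|/\nu\le\eta K/(2\nu)$. By Assumption 2, the whole integral therefore has norm at most $\ell\big(\eta|x_0|/4+\eta K/(2\nu)\big)\le\eta\ell|x_0|$. ∎

In each flow interval of a solution, mark as many consecutive windows as fit. In general, start at the beginning of the interval. For a clocked system, start instead when $\theta$ first belongs to $\ell\mathbb Z$. Let $b(t,j)$ be the total duration of the marked resonant windows completed by $(t,j)$, and let $k:=\min\{c_4/2,\frac14\log(1/c_5)\}$.

**Lemma 2.** There is $K_0>0$ such that every random solution satisfies
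$$\mathbb E\Big[\sup_{(t,j)}e^{k(t+j)-Mb(t,j)}|x(t,j)|^2\Big]\le K_0|x(0,0)|^2.$$

*Proof.* Let $Z:=e^{c_4t/2-Mb}V$. Let $Z_j$ be its value at the start of the flow interval with index $j$, or zero if that interval does not exist. By Lemma 1 and (5), $Z$ is no larger at the end of a marked window than at its start. At any moment, less than $2\ell$ of the elapsed part of the current interval lies outside completed windows. Hence $Z(t,j)\le e^{2M\ell}Z_j$.

By causality and Assumption 3,
$$\mathbb E[Z_{j+1}\mid\mathcal F_j]\le c_5e^{2M\ell}Z_j\le\sqrt{c_5}\,Z_j.$$
The expectation in the statement is thus at most $c_1^{-1}e^{2M\ell}Z_0\sum_{j\ge0}c_5^{j/4}$. ∎

*Proof of Theorem 1.* By Lemma 1, $b=0$ until the solution visits $\mathcal O_{K/\nu}$. By Lemma 2 and Markov's inequality, the probability that it has neither stopped nor visited this set by hybrid time $t^*$ is at most $K_0(\nu/K)^2|x(0,0)|^2e^{-k(t^*-1)}$. ∎

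### B. The Measure of the Resonant Frequencies

The next lemma says that, on average over the phase, one frozen state can resonate only with a set of frequencies of bounded measure.

**Lemma 3.** Let $u:[0,\ell]\times\mathbb R\to\mathbb R^n$ be Borel with $|u|\le L$. Define
$$u^\sharp(s,\sigma):=u(s,\sigma)-\frac1S\int_0^Su(s,\sigma+\sigma')\,d\sigma',\qquad I(\nu,\sigma):=\frac1\ell\int_0^\ell u^\sharp(s,\sigma+\nu s)\,ds.$$
Then, for all $\Lambda>0$ and $t\ge\Lambda+S$,
$$\frac1t\int_0^t\int_0^\Lambda|I(\nu,\sigma)|^2\,d\nu\,d\sigma\le\frac{4\pi SL^2}\ell.$$

*Proof.* Set $u$ to zero for $\sigma\notin[0,2t]$. This does not change $I$ on the region of integration. Taking the unitary Fourier transform in $\sigma$ gives
$$\hat I(\nu,\omega)=\frac{m(\omega)}\ell\int_0^\ell\hat u(s,\omega)e^{i\omega\nu s}\,ds,\qquad m(\omega)=\frac1S\int_0^S(1-e^{i\omega\sigma})\,d\sigma.$$
Since $|m(\omega)|\le\min\{2,S|\omega|/2\}$, we have $|m(\omega)|^2\le S|\omega|$. For $\omega\neq0$, Plancherel's identity in $\nu$ gives
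$$\int_{\mathbb R}|\hat I(\nu,\omega)|^2d\nu=\frac{2\pi|m(\omega)|^2}{\ell^2|\omega|}\int_0^\ell|\hat u(s,\omega)|^2ds\le\frac{2\pi S}{\ell^2}\int_0^\ell|\hat u(s,\omega)|^2ds.$$
Integrate in $\omega$ and use $\|u\|_{L^2}^2\le2t\ell L^2$. ∎

Lemma 3 averages over phases, whereas recurrence must hold from every initial phase, and the worst phase may depend on $\nu$. Steps 2 and 3 below close this gap.

*Proof of Theorem 2.* Fix $\rho\in(0,1)$.

**Step 1: a function that detects resonance.** For each integer $0\le i\le\log(1/\rho)$, take a finite net of $\{e^{-i-1}\le|x|\le e^{-i}\}\times Q$ such that every $(x,q)$ in this set has a net point $(\xi,q')$ with
$$|x-\xi|+|q-q'|\le\frac{\eta e^{-i-1}}{4L}.$$
Such a net needs $O(\mathcal N(Q,e^{-i}))$ points, uniformly in $i$. Let $P$ consist of the triples $p=(\xi,q',a)$, where $(\xi,q')$ is a net point and $a\in\ell\mathbb Z\cap[0,1-\ell]$. Then $\#P=O(H_Q(\rho))$.

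Put $u_p(s,\sigma):=d(\xi,(a+s,1,q'),\sigma)/|\xi|$ for $\sigma\ge0$, and $u_p:=0$ for $\sigma<0$. With $I_p$ as in Lemma 3, define
$$R(\nu,\sigma):=\min\Big\{1,\ \frac{16}{\eta^2}\sum_{p\in P}|I_p(\nu,\sigma)|^2\Big\}.$$
This function has three properties.

(R1) *If a marked resonant window starts at phase $\sigma$ with $|x_0|\ge\rho$, then $R(\nu,\sigma)=1$.* Indeed, $|x_0|<K/\nu\le1$ by Lemma 1. Passing to a net point changes $d$ by at most $\eta|x_0|/4$, and $|\xi|\le5|x_0|/4$. So for some $p$, the mean of $u_p(s,\sigma+\nu s)$ over $[0,\ell]$ has norm at least $3\eta/5$. At nonnegative phases, $|u_p-u_p^\sharp|\le\gamma(S)\le\eta/4$. Hence $|I_p|\ge\eta/4$.

(R2) *$R$ is Lipschitz on $[1,\infty)\times\mathbb R$*, with a constant that may depend on $\rho$. This holds because $u_p^\sharp$ is bounded and uniformly Lipschitz in its first argument, and
$$I_p(\nu,\sigma)=\frac1{\nu\ell}\int_\sigma^{\sigma+\nu\ell}u_p^\sharp\Big(\frac{\tau-\sigma}\nu,\tau\Big)d\tau.$$

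(R3) By Lemma 3 and (1), for every $\Lambda>\nu_0$,
$$\limsup_{t\to\infty}\int_{\nu_0}^\Lambda\langle R(\nu,s)\rangle_t\,d\nu\le B:=\frac{64\pi SL^2}{\ell\eta^2}\,\#P.$$

**Step 2: bad frequencies resonate often.** A clocked system has a unique maximal solution from each state. It jumps infinitely often, with at most one time unit between jumps.

For a solution that starts in the jump set with mode $q$, let $\zeta_q(s)\in[0,\ell)$ be the timer value at time $s$, modulo $\ell$. Set $\zeta_q(s)=0$ at jump times and outside the domain. By item 3 of Definition 2, this process depends only on $q$ and the inputs. Moreover, only finitely many distinct processes arise as $q$ ranges over $Q$. Define
$$F(\nu;\tau_0,q):=\mathbb E\Big[\liminf_{t\to\infty}\big\langle R\big(\nu,\tau_0+\nu(s-\zeta_q(s))\big)\big\rangle_t\Big],\qquad\kappa:=\frac k{2M}.$$
We claim that
$$\nu\in\mathcal B(\rho)\quad\Longrightarrow\quad F(\nu;\tau_0,q)>\kappa\ \text{ for some }q\in Q\text{ and some rational }\tau_0\ge0.\tag{6}$$

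Let $\nu\in\mathcal B(\rho)$, and let $A$ be the event that the solution never visits $\mathcal O_\rho$. For fixed inputs, the minimum of $|x|$ over the first $j$ flow intervals is continuous in the initial state $Y$. By Fatou's lemma, the probability $\pi_j(Y)$ of a visit during these intervals is lower semicontinuous.

Suppose that $\mathbb P_Y(A)=0$ for all $Y$. Then, for each $\beta>0$, the increasing open sets $\{\pi_j>1-\beta\}$ cover the state space, and any compact set lies in one of them. This makes $\mathcal O_\rho$ UGR, a contradiction. Hence $\mathbb P_Y(A)>0$ for some $Y$.

Let $Y_j$ be the state just before jump $j+1$. The Markov property gives $\mathbb P_Y(A\mid\mathcal F_j)\le\mathbb P_{Y_j}(A)$. By Lévy's zero-one law, the left side tends to one almost surely on $A$. So there is a state in the jump set, with some phase $\tau_0$ and mode $q$, from which $A$ has probability greater than $1/2$.

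Start from this state. Almost surely on $A$, Lemma 2 shows that $k(t+j)-Mb(t,j)$ is bounded above. Since $j\to\infty$ and $b\le t$, it follows that $t\to\infty$ and $\liminf b/t\ge k/M$. A marked window containing time $s$ in its interior starts at phase $\tau_0+\nu(s-\zeta_q(s))$. Thus, on $A$, (R1) gives
$$b(t,j)\le\int_0^tR\big(\nu,\tau_0+\nu(s-\zeta_q(s))\big)\,ds.$$
By (1), $F(\nu;\tau_0,q)>\kappa$. By (R2), $F$ is continuous in $\tau_0$, which proves (6).

**Step 3: removing the initial condition.** By (6), $\mathcal B(\rho)$ is covered by countably many Borel sets of the form $\{\nu\ge\nu_0:F(\nu;\tau_i,q_i)>\kappa\}$. It therefore suffices to prove that
$$\sum_i\mathrm{Leb}\,E_i\le B/\kappa\tag{7}$$
for every $\Lambda$ and every finite family of disjoint Borel sets $E_i\subset[\nu_0,\Lambda]$ such that $F(\cdot;\tau_i,q_i)>\kappa$ on $E_i$.

Fix $i$. As $s\to\infty$, uniformly in $\zeta\in[0,1]$,
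$$\int_{E_i}R\big(\nu,\tau_i+\nu(s-\zeta)\big)\,d\nu=\int_{E_i}R(\nu,\nu s)\,d\nu+o(1).\tag{8}$$
To see this, substitute $\nu'=\nu+(\tau_i-\nu\zeta)/s$, which turns the second argument of $R$ into $\nu's$. By (R2), replacing the first argument by $\nu'$ costs $O(1/s)$. The Jacobian is $1+O(1/s)$. Finally, the symmetric difference between $E_i$ and its image has measure $o(1)$, because translations and dilations act continuously on $L^1$.

Since $\zeta_{q_i}(s)$ does not depend on $\nu$, we can apply (8) with $\zeta=\zeta_{q_i}(s)$. Fatou's lemma and Tonelli's theorem then give
$$\kappa\,\mathrm{Leb}\,E_i\le\liminf_{t\to\infty}\int_{E_i}\langle R(\nu,\nu s)\rangle_t\,d\nu=\liminf_{t\to\infty}\int_{E_i}\langle R(\nu,s)\rangle_t\,d\nu.$$
The equality holds because $ds/s$ is invariant under dilations, so the two averages differ by at most $2\log\Lambda/\log t$. The last integrand does not depend on $i$. Summing over the disjoint sets $E_i$ and applying (R3) proves (7), and hence (3).

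The set in (4) is contained in $\mathcal B(e^{-\alpha\Lambda})$, and $H_Q(e^{-\alpha\Lambda})\le(1+\alpha\Lambda)\,\#Q$. This proves (4). ∎

## V. EXAMPLES

Both examples have a scalar main state. It is jammed at each jump according to $x^+=vx$, where $v=1/2$ with probability $0.9$ and $v=3/2$ otherwise. The average flow is $\dot x=-x$. Hence $V=x^2$ satisfies Assumption 3 with $c_1=c_2=1$, $c_3=c_4=2$ and $c_5=0.45<1/2$.

### A. Waves That Carry the State Outward

Write $y:=\log|x|$. For a closed interval $J$, let $\chi_J:\mathbb R\to[0,1]$ be smooth, equal to one on $J$, and positive exactly at distance less than one from $J$. Choose these cutoffs with $|\chi_J'|\le2$ and with second derivatives bounded independently of $J$.

A *wave* is a function
$$\chi_J(y)\,\chi_{J'}(z)\,\Pi(\phi-y),$$
where $J\subset(-\infty,0]$ is compact and $z,\phi$ are smooth functions of $(\theta,q,\tau)$. We use families of waves with the following properties, for some $m\ge1$.

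- **(W1)** At most $m$ of the products $\chi_J(y)\chi_{J'}(z)$ are nonzero at any point. On a bounded range of $\tau$, all but finitely many vanish identically.
- **(W2)** $\partial_\tau z=\partial_\tau\phi\in[1/2,1]$.
- **(W3)** On the support of each wave, the first derivatives of $z$, $\phi$ and $\partial_\tau\phi$ with respect to $(\theta,q)$ are $O(e^{-y})$, uniformly over the family.

The common profile $\Pi$ is smooth and $1$-periodic, with
$$|\Pi|\le\frac1{3m},\qquad\Pi'\ge-\frac1{3m},\qquad\Pi'(0)=24.$$
To obtain it, take a nonnegative periodic bump with mean $1/(3m)$ and value $24+1/(3m)$ at zero, subtract its mean, and integrate from zero.

Let $U$ be the sum of the waves, and set
$$f:=x\,(-1+\partial_\tau U)\ \text{ for }x\ne0,\qquad f:=0\ \text{ for }x=0.\tag{9}$$

**Lemma 4.** Under (W1)–(W3), the map (9) is $\mathcal C^\infty$. It satisfies the conditions on $f$ in Assumptions 1 and 2, with $f_{\rm ave}=-x$ and $\gamma(S)=\mathrm{const}/(1+S)$.

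*Proof.* On a bounded range of $\tau$ the sum is finite, and each term vanishes near $x=0$. So $f$ is smooth.

Put $W:=xU$, so that $d=\partial_\tau W$. By (W1) and (W2), both $W$ and $\partial_\tau W$ are $O(|x|)$. Their $x$-derivatives are bounded, since $\partial_x(xU)=U+\partial_yU$. Their $(\theta,q)$-derivatives are bounded because the factor $x$ cancels the growth allowed by (W3). Hence $f$ is globally Lipschitz in $x$. Over a phase interval of length $S$, the integrals of $d$ and $\partial_{(x,r)}d$ are $O(\min\{1,S\}|x|)$ and $O(\min\{1,S\})$, respectively. ∎

**Lemma 5.** Under (W1)–(W3), $\dot y\ge-2$ along flows, and each jump lowers $y$ by less than one.

Moreover, consider a flow interval of duration at most one, followed by a jump. Suppose that some wave with $J=[a,a']$ satisfies $z\in J'$ and $\dot\phi\le9$ throughout the interval, and that its $\phi$ increases by at least $3$. If the interval starts at $y_0\ge a+2$, then $y\ge a$ throughout it, and after the jump
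$$y^+\ge\min\{y_0+1,\ a'-3\}.\tag{10}$$
In particular, $y^+\ge a+2$ if $a'-a\ge5$.

*Proof.* The $\tau$-derivative of a wave is
$$\partial_\tau\phi\;\chi_J\,(\chi_{J'}'\Pi+\chi_{J'}\Pi')\ge-1/m.$$
Hence $\dot y=-1+\partial_\tau U\ge-2$. A jump lowers $y$ by at most $\log2<1$. It follows that $y\ge a$ on the interval, and that $y^+\ge a'-3$ if $y\ge a'$ at some time in it.

Otherwise $y$ stays in $J$. Whenever $\phi-y$ is an integer, the given wave contributes at least $12$ to $\partial_\tau U$, so $\dot y\ge10>\dot\phi$. Thus $\phi-y$ cannot cross an integer upward, and it increases by less than one. So $y$ gains at least $2$ before the jump, which gives (10). ∎

### B. A Periodic Timer

**Theorem 3.** For every nonempty compact set $Q\subset[1,2]$, there is a clocked system with mode set $Q$, a scalar main state, a $\mathcal C^\infty$ flow map and jumps of period one, which satisfies all the assumptions of [7] and has the following properties.

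1. For all integers $i\ge1$ and all $\nu\in e^{7i}Q+[3,4]$, we have $\varrho(\nu)\ge e^{-7i-5}\ge e^{-5}/\nu$.
2. There is $c>0$ such that $\mathrm{Leb}\,\mathcal B(\rho)\ge cH_Q(\rho)$ for all sufficiently small $\rho$.
3. For every $\nu\ge4$, we have $\varrho(\nu)\ge e^{-7\nu}$.
4. For every $\nu\ge4$, every sample path of every maximal solution with $x(0,0)\ne0$ satisfies $\limsup_{t+j\to\infty}|x(t,j)|\ge e^{-3}/\nu$. In particular, $x=0$ is neither stable nor attractive in probability.

*Proof.* Let $(\theta,T,q)^+=(0,1,q)$. Put $s_i:=2^{3^i}$, and choose integers $1\le n_i\le i$ such that every positive integer occurs infinitely often. Use waves with $z=\tau$ and $\phi=\tau-N\theta$, in three families indexed by $i\ge1$:

| Family | $N$ | $J$ | $J'$ |
|---|---|---|---|
| I | $qe^{7i}$ | $[-7i-5,\,-7i]$ | $[i,\infty)$ |
| II | $i$ | $[-7i-5,\,-7i]$ | $[i,\infty)$ |
| III | $n_i$ | $[-s_i,\,-\log n_i]$ | $[s_i,s_i^2]$ |

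Within each family, at most one cutoff product is nonzero at any point, and the left endpoints of the intervals $J'$ tend to infinity. So (W1) holds with $m=3$. Condition (W2) is immediate. Condition (W3) holds because $Ne^y\le2e$ on each support and $|\partial_qN|\le N$.

Lemma 4 now gives Assumptions 1 and 2. Its derivative bounds hold for all $q\in[1,2]$, so $d$ is Lipschitz in $q$ and the system is clocked. Every $J$ has length at least $5$. A wave meets the conditions on $z$ and $\phi$ in Lemma 5 on any full period during which $\tau\in J'$, provided that $\nu-N\in[3,4]$.

*Items 1 and 3.* For item 1, choose $q\in Q$ with $\nu-qe^{7i}\in[3,4]$, and use wave $i$ of family I. For item 3, use wave $i=\lfloor\nu\rfloor-3$ of family II.

Start from $(x,\theta,T,\tau)=(1,0,1,0)$. Up to and just after the first jump, $y\ge-3$. From then on, $\tau\ge\nu\ge i$. By Lemma 5 and induction, $y\ge-7i-5$ forever, for every input sequence. Both items follow.

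*Item 2.* By the preceding argument, $\mathcal B(\rho)$ contains all the frequencies $\nu\ge\nu_0$ in the sets $e^{7i}Q+[3,4]$ with $i\ge1$ and $7i+5\le\log(1/\rho)$. These sets are disjoint. A maximal $e^{-7i}$-separated subset of $Q$ has at least $\mathcal N(Q,e^{-7i})$ points, and these give nonoverlapping unit intervals in the $i$th set. Hence
$$\mathrm{Leb}\,\mathcal B(\rho)\ge\sum_{i\ge1,\ 7i+5\le\log(1/\rho)}\mathcal N(Q,e^{-7i})-\nu_0.$$
For $\rho\le e^{-12}$, every index in the sum defining $H_Q(\rho)$ is within $12$ of one of these numbers $7i$. Covering numbers at comparable radii are comparable, and $H_Q(\rho)\to\infty$ as $\rho\to0$. This proves item 2.

*Item 4.* Take a large $i$ with $n_i=\lfloor\nu\rfloor-3$. Since $j\le t+1$, every path satisfies $y(t,j)\ge y(0,0)-3t-1$. The first jump with $\tau\ge s_i$ occurs by time $s_i/4+1$. If $i$ is large enough, then just after this jump
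$$y\ge y(0,0)-\tfrac34s_i-4\ge-s_i+2,\qquad\tau\le s_i+\nu.$$
For large $i$, the next $s_i$ periods have $\tau\in[s_i,s_i^2]$. Apply (10) on each of them, with wave $i$ of family III. At their end, $y\ge-\log n_i-3$, so $|x|\ge e^{-3}/\nu$. There are infinitely many such $i$. ∎

**Remark 3.** For this example, any increasing function $\varphi$ for which conclusion (a) of the Introduction holds satisfies $\varphi(\varepsilon)\ge e^{-12}\varepsilon$ for all small $\varepsilon$. Indeed, take the least $i$ with $e^{7i}\ge1/\varepsilon$, and take $\nu$ as in item 1. Then $\varphi(\varepsilon)\ge\varphi(1/\nu)\ge e^{-7i-5}\ge e^{-12}\varepsilon$. Thus Theorem 1 has the optimal order.

With $Q=\{1\}$, the set $\mathcal B(\rho)$ extends to frequencies of order $1/\rho$, yet its measure has order exactly $\log(1/\rho)$. Item 3 shows that the exponential scale in (4) is also optimal. □

**Remark 4.** The definition of UGR asks for uniformity over bounded sets of initial phases, and Theorem 2 depends on this. In the example, fix $\nu\ge4$ and start from $(x,\theta,T,\tau)=(1,0,1,s_i)$ with $n_i=\lfloor\nu\rfloor-3$. By Lemma 5, $|x|\ge e^{-5}/\nu$ for $\lfloor(s_i^2-s_i)/\nu\rfloor$ periods. On the other hand, the estimate that proves Theorem 1 is uniform in $\tau(0,0)$. So if hitting times must be uniform over all initial phases, the radius of the example has order $\varepsilon$ at every large frequency. □

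**Remark 5.** The smooth example is not periodic in $\tau$, which the assumptions of [7] allow. Deleting family III and taking $J'=\mathbb R$ in families I and II gives a periodic flow map for which the proofs of items 1–3 are unchanged. That map is globally Lipschitz in $x$ and smooth for $x\ne0$, but it is not $\mathcal C^1$ at $x=0$. □

### C. Random Versus Worst-Case Jitter

**Theorem 4.** For every $\delta\in(0,1/2]$, there is a $\mathcal C^\infty$ scalar flow map $f(x,\theta,\tau)$ for which the two systems below satisfy all the assumptions of [7] and behave as stated. Both have $\dot\theta=1$, $\theta^+=0$ and $x^+=vx$.

1. If the deadlines are i.i.d., with any law on $[1-\delta,1]$ that does not depend on $\nu$, then $\mathrm{Leb}\,\mathcal B(\rho)=O(\log(1/\rho))$ as $\rho\to0$, and (4) holds.
2. If a jump may occur at any timer value in $[1-\delta,1]$, that is, if $r=\theta$, $C=[0,1]$ and $D=[1-\delta,1]$, then $\varrho(\nu)\ge e^{-5}/\nu$ for every $\nu\ge16$.

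*Proof.* For integers $i\ge4$ and $l\ge0$, use the wave with
$$J=[-i\log2-5,\,-i\log2],\qquad J'=[2^i-9,\,2^{i+1}],\qquad z=\phi=\frac{\tau-l\delta2^i}{1+\theta}.$$
At any point, at most $11$ values of $i$ have $\chi_J(y)\ne0$. For each of them, the support of $\chi_{J'}$ has length at most $2^{i+1}$, while consecutive values of $l$ change $z$ by at least $\delta2^{i-1}$. A wave vanishes unless $\tau\ge l\delta2^i+2^i-10$. So (W1) holds with $m=11(1+4/\delta)$.

Condition (W2) holds because $\partial_\tau z=1/(1+\theta)$. Condition (W3) holds because, on the support, $|\partial_\theta z|\le|z|=O(2^i)=O(e^{-y})$ and $|\partial_\theta\partial_\tau z|\le1$. Thus Lemma 4 applies.

The first system is clocked with a single mode, so item 1 follows from Theorem 2.

For item 2, choose $i$ with $2^i\le\nu<2^{i+1}$. Since $\nu\delta\ge\delta2^i$, there is $T\in[1-\delta,1]$ such that $\nu T$ is an integer multiple of $\delta2^i$. Consider the solution that starts from $(x,\theta,\tau)=(1,0,\nu-9)$ and jumps whenever $\theta=T$. On its flow interval with index $j$, the wave with $l=j\nu T/(\delta2^i)$ has
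$$z=\phi=\nu-\frac9{1+\theta}\in J'.$$
Hence $\dot\phi\le9$, and $\phi$ increases by $9T/(1+T)\ge3$. By Lemma 5 and induction, $|x|\ge e^{-5}2^{-i}\ge e^{-5}/\nu$ forever. ∎

## VI. CONCLUSIONS

Under the assumptions of [7], the residual set produced by averaging cannot be removed, and its worst-case radius has order $\varepsilon$. For clocked systems, the frequencies at which a ball of radius $\rho$ fails to be recurrent have measure $O(H_Q(\rho))$, and this order is attained for every nonempty compact $Q\subset[1,2]$. With finitely many modes, the ball that solutions must eventually visit is therefore exponentially small at most frequencies, even though all nonzero solutions may keep making excursions of order $\varepsilon$. Random deadlines preserve this gain, while arbitrarily small worst-case jitter can destroy it. It remains open which other auxiliary dynamics satisfy a bound of the form (3).
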